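\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}

\title{The Square-Root Law for Rollout Allocation by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for language model reasoning must divide a fixed rollout budget among prompts whose gradients are unequally noisy. The main theorem of \citet{panaganti2026}, a form of Neyman allocation, says that rollouts should be proportional to the square root of the variance. Its usual proofs use Lagrange multipliers or the Cauchy--Schwarz inequality with its equality case. We prove the full statement by \textbf{one exchange comparison}. Starting from the square-root allocation, removing rollouts raises the variance at a rate above a common price, adding rollouts lowers it at a rate below that price, and the budget makes the two amounts equal. The proof uses no derivative, convexity argument or quoted inequality. It adapts the marginal argument known from integer allocation. We also revisit the two no-regret theorems in that paper's appendix. We derive the rollout guarantee, with its original constants, from a single potential. We show that the stochastic saddle-gap bound for prompts is false as stated, and prove it with a factor of two.
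\end{abstract}

\section{Introduction}

Group Relative Policy Optimization (GRPO) ordinarily gives every prompt the same number of rollouts. \citet{panaganti2026} instead sort prompts into difficulty bins and introduce two controllers based on Group Distributionally Robust Optimization (GDRO). Prompt-GDRO reweights the bins, and Rollout-GDRO moves rollouts between them. The second controller is motivated by a \emph{square-root law}. This is the only theorem in the body of their paper (Theorem~4.2, stated in full as Theorem~B.17), and we take it as the main theorem.

Their proof solves the stationarity equations of a Lagrangian, obtains uniqueness from strict convexity, and applies Cauchy--Schwarz to compare with uniform allocation. The shortest earlier proof we know, due to \citet{stuart1954}, quotes Cauchy--Schwarz and its equality case. That inequality, however, is the square-root law in other variables (Remark~\ref{rem:cs}), so the quotation carries all of the work. Our aim is a proof of comparable length that leaves nothing to be quoted.

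This note contains the following results.
\begin{enumerate}[nosep,leftmargin=*]
\item \textbf{The square-root law (an exchange proof).} We subtract two fractions, check a sign, and sum. This gives the minimizer, its uniqueness, and the comparison with uniform allocation, including the equality case. The whole proof consists of Section~\ref{sec:method} and the paragraph after Theorem~\ref{thm:main}.
\item \textbf{Rollout-GDRO (one player for all bins).} The per-bin controllers together form one exponential-weights player. Their guarantee therefore follows from the same lemma as the Prompt-GDRO guarantee.
\item \textbf{Prompt-GDRO (a correction).} We give a two-group counterexample to the stated stochastic saddle-gap bound, and prove a corrected bound.
\end{enumerate}
The first item is independent of the other two, which are proved in Appendix~\ref{app}.

\section{Preliminaries}

Fix a training step. Let $w\in\Delta_B$ be the vector of bin fractions, where $\Delta_B$ is the probability simplex, and let $\bar n>0$ be the mean rollout budget. Bin $b$ has variance parameter $v_b$. (Panaganti et al.\ write $\bar q_b$ and $v_b(\theta)$.) The \emph{active} bins are $A\triangleq\{b:w_b>0\}$, and we assume $v_b>0$ on $A$. The allocation problem is
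\begin{equation}\label{eq:problem}
\min_{\n\in\mathbb{R}_+^B}\ V(\n)\triangleq\sum_{b\in A}w_b\frac{v_b}{n_b}
\qquad\text{s.t.}\qquad \sum_{b\in A}w_bn_b=\bar n .
\end{equation}
Inactive coordinates occur in neither sum and are arbitrary. Giving an active bin no rollouts has infinite cost, so we take $n_b>0$ on $A$.

\section{Method}\label{sec:method}

\subsection{A Candidate and Its Price}

Define
\begin{equation}\label{eq:candidate}
S\triangleq\sum_{b\in A}w_b\sqrt{v_b},\qquad
n_b^\star\triangleq\frac{\bar n\sqrt{v_b}}{S}\quad(b\in A),\qquad
\mu\triangleq\frac{S^2}{\bar n^2}.
\end{equation}
Then $\n^\star$ meets the budget. Also $v_b/n_b^\star=\mu n_b^\star$, so $V(\n^\star)=\mu\bar n=S^2/\bar n$.

\subsection{The Exchange Comparison}

For every $b\in A$ and $n_b>0$,
\begin{equation}\label{eq:exchange}
\frac{v_b}{n_b}-\frac{v_b}{n_b^\star}
\;=\;\frac{n_b^\star}{n_b}\cdot\mu\,(n_b^\star-n_b)
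\;\ge\;\mu\,(n_b^\star-n_b),
\qquad\text{strictly unless }n_b=n_b^\star .
\end{equation}
Indeed, if $n_b<n_b^\star$, a positive number is multiplied by a factor above $1$. If $n_b>n_b^\star$, a negative number is multiplied by a factor below $1$.

\section{Analysis}

\subsection{The Square-Root Law}

\begin{theorem}[Square-root law; Theorems 4.2 and B.17 of \citealp{panaganti2026}]\label{thm:main}
The allocation $\n^\star$ in \eqref{eq:candidate} solves \eqref{eq:problem}, and every solution agrees with it on $A$. Moreover,
\[
V(\n^\star)=\frac{\big(\sum_{b\in A}w_b\sqrt{v_b}\big)^2}{\bar n}
\;\le\;\frac{\sum_{b\in A}w_bv_b}{\bar n}=V(\bar n,\dots,\bar n),
\]
with equality if and only if $v_b$ is constant on $A$.
\end{theorem}

\begin{proof}
Let $\n$ be feasible. Multiply \eqref{eq:exchange} by $w_b$ and sum over $A$:
\[
V(\n)-V(\n^\star)\;\ge\;\mu(\bar n-\bar n)\;=\;0,
\]
strictly unless $\n=\n^\star$ on $A$. The uniform allocation is feasible, and by \eqref{eq:candidate} it equals $\n^\star$ on $A$ exactly when $v_b$ is constant there.
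\end{proof}

\paragraph{What is simpler.}
Table~\ref{tab} lists the ingredients of each proof. Ours treats one bin at a time and combines the bins only by addition. There is no product of sums to expand, no passage from a stationary point to a global minimum, and no separate argument for the equality cases.

\begin{table}[h]
\centering\small
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Proof} & \textbf{Optimality} & \textbf{Uniqueness} & \textbf{Versus uniform}\\
\midrule
\citet{panaganti2026} & Lagrangian, convexity & strict convexity & Cauchy--Schwarz\\
After \citet{stuart1954} & Cauchy--Schwarz & its equality case & special case\\
This note & sign check \eqref{eq:exchange} & the same check & special case\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Cauchy--Schwarz is the theorem itself]\label{rem:cs}
Given positive numbers $x_b,y_b$, put $w_b=1/B$, $n_b=y_b^2$, $v_b=x_b^2y_b^2$ and $\bar n=\frac1B\sum_by_b^2$. Then $V(\n)\ge V(\n^\star)$ reads $\sum_bx_b^2\sum_by_b^2\ge(\sum_bx_by_b)^2$, and $\n=\n^\star$ says that $x$ and $y$ are proportional. A self-contained version of Stuart's proof thus consists of a proof of an equivalent statement, followed by a change of variables.
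\end{remark}

\begin{remark}[The exact loss]
Keeping the difference between the two sides of the inequality in \eqref{eq:exchange} gives $V(\n)-V(\n^\star)=\mu\sum_{b\in A}w_b(n_b-n_b^\star)^2/n_b$ for feasible $\n$. This is the classical formula for the cost of misallocation \citep[Ch.~5A]{cochran1977}.
\end{remark}

\subsection{Rollout-GDRO: The Primal--Dual Guarantee}

Let $\mathcal N$ be a set of $K$ rollout counts in $[0,a_{\max}]$, with costs $V_b(n)\in[0,V_{\max}]$. For $p=(p_1,\dots,p_B)\in(\Delta_{\mathcal N})^B$ and a variable price $\mu\in[0,\mu_{\max}]$, put
\[
F(p)\triangleq\sum_bw_b\E_{n\sim p_b}V_b(n),\qquad
h(p)\triangleq\sum_bw_b\E_{n\sim p_b}n-\bar n,\qquad
\mathcal L(p,\mu)\triangleq F(p)+\mu h(p).
\]
Starting from uniform $p_{1,b}$ and $\mu_1=0$, the controller runs
\begin{equation}\label{eq:rollupdate}
p_{t+1,b}(n)\propto p_{t,b}(n)\,e^{-\eta_pw_b(V_b(n)+\mu_tn)},\qquad
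\mu_{t+1}=\Pi_{[0,\mu_{\max}]}\big(\mu_t+\eta_\mu h(p_t)\big).
\end{equation}
Here $\Pi$ is Euclidean projection. A bar over an iterate denotes its average over $t=1,\dots,T$.

\begin{theorem}[Theorem B.22 of \citealp{panaganti2026}]\label{thm:roll}
With $W\triangleq V_{\max}+\mu_{\max}a_{\max}$,
\[
\max_\mu\mathcal L(\bar p,\mu)-\min_p\mathcal L(p,\bar\mu)\le
\mathrm{Gap}_T\triangleq\frac{B\log K}{\eta_pT}+\frac{\eta_pW^2}{8}
+\frac{\mu_{\max}^2}{2\eta_\mu T}+\frac{\eta_\mu a_{\max}^2}{2}.
\]
The choices $\eta_p=\sqrt{8B\log K/T}/W$ and $\eta_\mu=\mu_{\max}/(a_{\max}\sqrt T)$ give $\mathrm{Gap}_T=W\sqrt{B\log K/(2T)}+\mu_{\max}a_{\max}/\sqrt T$. If $p^\star$ minimizes $F$ subject to $h\le0$, then
\[
F(\bar p)-F(p^\star)\le\mathrm{Gap}_T,\qquad
[h(\bar p)]_+\le\frac{F(p^\star)+\mathrm{Gap}_T}{\mu_{\max}}\le\frac{V_{\max}+\mathrm{Gap}_T}{\mu_{\max}}.
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:roll}.

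\subsection{Prompt-GDRO: The Effect of Noisy Feedback}

Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter $D$. Let $L_1,\dots,L_B:\Theta\to[0,M]$ be convex, differentiable and Lipschitz, and put $f(\theta,q)\triangleq\sum_bq(b)L_b(\theta)$. From $\theta_1\in\Theta$ and uniform $q_1$, run
\[
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_\theta g_t),\qquad
q_{t+1}(b)\propto q_t(b)\,e^{\eta_q\hat L_{t,b}} .
\]
Conditionally on the past, $g_t$ has mean $\nabla_\theta f(\theta_t,q_t)$ and second moment at most $G_{\rm sg}^2$, and $\hat L_{t,b}\in[0,M]$ has mean $L_b(\theta_t)$. The uniform start and the conditioning on the whole past are the usual conventions, although Theorem~B.7 of Panaganti et al.\ does not state them. Write
\[
\Gamma\triangleq\max_qf(\bar\theta,q)-\min_\theta f(\theta,\bar q),\qquad
R_\theta\triangleq\frac{D^2}{2\eta_\theta T}+\frac{\eta_\theta G_{\rm sg}^2}{2},\qquad
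R_q\triangleq\frac{\log B}{\eta_qT}+\frac{\eta_qM^2}{8}.
\]
That theorem asserts $\E\Gamma\le R_\theta+R_q$. Its proof bounds the expected regret against fixed comparators and then uses comparators that depend on the noise. This step cannot be repaired without changing the bound.

\begin{proposition}[Counterexample]\label{prop:counter}
There is an instance with $B=d=2$, affine losses and $\hat L_{t,b}=L_b(\theta_t)$ for which $\E\Gamma>R_\theta+R_q$.
\end{proposition}

\begin{theorem}[Corrected guarantee]\label{thm:prompt}
In the setting above,
\[
\E\Gamma\le2R_\theta+2R_q,\qquad
\E\max_bL_b(\bar\theta)\le\min_\theta\max_bL_b(\theta)+R_\theta+2R_q .
\]
If the gradients are exact, $2R_\theta$ may be replaced by $R_\theta$. If the loss estimates are exact, $2R_q$ may be replaced by $R_q$.
\end{theorem}
\noindent\emph{Proofs.} See Appendices~\ref{app:counter} and~\ref{app:prompt}, respectively.

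\section{Additional Related Work}

\subsection{Optimal Allocation}

The square-root law goes back to \citet{tschuprow1923} and \citet{neyman1934}, and Stuart's proof is the one in \citet{cochran1977}. Both standard routes remain in use. \citet{fang2026} derive a rollout allocation with Lagrange multipliers, and \citet{baldi2026} derive a treatment allocation from Cauchy--Schwarz. \citet{wesolowski2021} handle upper bounds on the sample sizes through the KKT conditions.

The work closest to ours concerns integer allocation. \citet{kadane2005} uses a version of the Neyman--Pearson lemma, and \citet{wright2014,wright2017} ranks the gains from successive sample units. From that literature we take the idea of comparing every gain and loss with one price, which is also the idea of \citet{everett1963}. The two-case sign check is the one used to prove the Neyman--Pearson lemma. Here it is applied to the whole move from $n_b^\star$ to $n_b$, so no ranking or unit-by-unit decomposition is needed. Inequality~\eqref{eq:exchange} itself is the familiar tangent-line bound for $1/n$.

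\subsection{No-Regret Dynamics}

Lemma~\ref{lem:potential} adds the standard potentials of \citet{zinkevich2003} and \citet{freund1999}. Factoring exponential weights over a structured set of experts is also standard \citep[Ch.~5]{cesa2006}. \citet{nemirovski2009} showed how to handle noise-dependent comparators at the cost of a constant factor, and Theorem~\ref{thm:prompt} is a result of that kind. \citet{alacaoglu2022} illustrate the difference between the expected gap and the maximum of expected gaps. \citet{zhang2023} point out dependence problems in earlier GDRO analyses. Proposition~\ref{prop:counter} shows that the issue affects the stated constants for this particular algorithm.

\section{Limitations and Future Work}

\paragraph{Size of the simplification.}
The square-root law already had short proofs, and the gain here is modest. A reader who regards Cauchy--Schwarz and its equality case as free will find Stuart's proof about as short as ours. The saving appears when both proofs must be self-contained. We claim no new inequality, and an argument this elementary may well have been written down before.

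\paragraph{Constants under noise.}
We do not know whether the factor two in Theorem~\ref{thm:prompt} is optimal. Our counterexample concerns the saddle gap. It leaves open whether the worst-group bound holds with $R_\theta+R_q$ when the loss estimates are noisy.

\section{Conclusion}

At the square-root allocation, withdrawing rollouts from a bin costs more than a common price per rollout, and adding them to a bin saves less than that price. Any other allocation with the same budget is therefore strictly worse. Every assertion of the square-root law follows from this comparison and the formula for the candidate.

\appendix
\section{Companion Theoretical Results: One Potential for Both Games}\label{app}

Theorem~\ref{thm:main} uses nothing from this appendix.

\subsection{A Pathwise Bound}

If a random variable $X$ takes values in an interval of length $M$, Hoeffding's lemma states that
\begin{equation}\label{eq:hoeffding}
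\log\E e^{\gamma X}\le\gamma\E X+\gamma^2M^2/8 .
\end{equation}
To see this, note that the left side has value $0$ and slope $\E X$ at $\gamma=0$. Its second derivative is the variance of $X$ under a tilted law, which is at most $M^2/4$.

\begin{lemma}[Joint potential]\label{lem:potential}
Let $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta g_t)$ be iterates in a compact convex set $\Theta$ of diameter $D$. Let $q_1$ be uniform on a finite set $I$, and let $q_{t+1}\propto q_te^{\gamma u_t}$, where the entries of each $u_t\in\mathbb R^I$ lie in an interval of length $M$. Then, for $\eta,\gamma>0$ and all $\theta\in\Theta$, $q\in\Delta_I$,
\[
\sum_{t=1}^T\big[\langle g_t,\theta_t-\theta\rangle+\langle u_t,q-q_t\rangle\big]
\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|^2+\frac{\log|I|}{\gamma}+\frac{\gamma M^2T}{8}.
\]
\end{lemma}

\begin{proof}
Put $\Phi_t\triangleq\|\theta_t-\theta\|^2/(2\eta)+\mathrm{KL}(q\|q_t)/\gamma$. Projection does not increase the distance to $\theta$, so
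\[
\Phi_{t+1}-\Phi_t\le-\langle g_t,\theta_t-\theta\rangle+\frac\eta2\|g_t\|^2
-\langle u_t,q\rangle+\frac1\gamma\log\sum_iq_t(i)e^{\gamma u_t(i)} .
\]
By \eqref{eq:hoeffding}, the last term is at most $\langle u_t,q_t\rangle+\gamma M^2/8$. Sum over $t$, using $\Phi_{T+1}\ge0$ and $\Phi_1\le D^2/(2\eta)+\log|I|/\gamma$.
\end{proof}

\subsection{Rollout-GDRO as One Player on Complete Allocations}\label{app:roll}

\begin{proof}[Proof of Theorem~\ref{thm:roll}]
For the saddle-gap bound we may assume $\bar n\le a_{\max}$, so that $|h|\le a_{\max}$. Indeed, for every $\bar n\ge a_{\max}$ we have $h\le0$ and $\mu_t\equiv0$, and neither the iterates nor the gap depend on $\bar n$.

Take $I=\mathcal N^B$, and identify each $z\in I$ with a tuple of point masses. Multiplying the updates \eqref{eq:rollupdate} over $b$ shows that $q_t\triangleq\bigotimes_bp_{t,b}$ satisfies $q_{t+1}\propto q_te^{\eta_pu_t}$ with $u_t(z)=-\mathcal L(z,\mu_t)$. These entries lie in an interval of length $W$, and $\log|I|=B\log K$.

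Apply Lemma~\ref{lem:potential} with $\Theta=[0,\mu_{\max}]$, $\theta_t=\mu_t$, $g_t=-h(p_t)$, and comparators $\mu$ and $\bigotimes_bp_b$. The $t$-th summand is $\mathcal L(p_t,\mu)-\mathcal L(p,\mu_t)$. Since $\mathcal L$ is affine in each of its two arguments, division by $T$ gives
\[
\mathcal L(\bar p,\mu)-\mathcal L(p,\bar\mu)\le\mathrm{Gap}_T\qquad\text{for all }p,\mu .
\]
The tuned bound follows by substitution. Finally, take $p=p^\star$ and maximize over $\mu$. As $h(p^\star)\le0$, this gives $F(\bar p)+\mu_{\max}[h(\bar p)]_+\le F(p^\star)+\mathrm{Gap}_T$. Both terms on the left are nonnegative and $F(p^\star)\le V_{\max}$, which proves the remaining claims.
\end{proof}

\subsection{Prompt-GDRO with Noise-Dependent Comparators}\label{app:prompt}

\begin{proof}[Proof of Theorem~\ref{thm:prompt}]
Put $\xi_t\triangleq g_t-\nabla_\theta f(\theta_t,q_t)$ and $\zeta_{t,b}\triangleq L_b(\theta_t)-\hat L_{t,b}$. By convexity, for all $\theta$ and $q$,
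\begin{align*}
f(\bar\theta,q)-f(\theta,\bar q)
&\le\frac1T\sum_t\big[\langle g_t,\theta_t-\theta\rangle+\langle\hat L_t,q-q_t\rangle\big]
+\frac1T\sum_t\big[\langle\xi_t,\theta_1-\theta_t\rangle-\langle\zeta_t,q_t\rangle\big]\\
&\qquad+\langle\bar\xi,\theta-\theta_1\rangle+\langle\bar\zeta,q\rangle .
\end{align*}
Lemma~\ref{lem:potential} bounds the first average, uniformly in $(\theta,q)$, by a quantity of mean at most $R_\theta+R_q$. The second average does not involve $(\theta,q)$ and has mean zero. The $\xi_t$ are martingale differences with $\E\|\xi_t\|^2\le G_{\rm sg}^2$, so
\[
\E\max_\theta\langle\bar\xi,\theta-\theta_1\rangle\le DG_{\rm sg}/\sqrt T\le R_\theta .
\]
Jensen's inequality and \eqref{eq:hoeffding}, applied conditionally in each round, give
\[
\E\max_b\bar\zeta_b\le\frac1{\eta_qT}\log\sum_b\E e^{\eta_q\sum_t\zeta_{t,b}}\le R_q .
\]
This proves the bound on $\E\Gamma$. For the worst-group bound, fix $\theta$ to be a minimizer of $\max_bL_b$. Then $f(\theta,\bar q)\le\max_bL_b(\theta)$ and $\E\langle\bar\xi,\theta-\theta_1\rangle=0$. Exact gradients give $\bar\xi=0$, and exact losses give $\bar\zeta=0$.
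\end{proof}

\subsection{A Two-Group Counterexample}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\textbf{Step 1: the instance.}
Let $J=1/20$ and $D=\sqrt{1+J^2}$, and put
\[
\Theta=\{(x,y):x^2+y^2\le D^2,\ |y|\le x/\sqrt3\},\qquad
L_\pm(x,y)=2-x\pm2Jy\in[0,3].
\]
The set $\Theta$ is a $60^\circ$ sector, so its diameter is $D$. Let $T$ be a multiple of $10$, and take $\theta_1=0$, $\eta_\theta=1/T$, $\eta_q=1/\sqrt T$ and exact losses. Writing $\theta_t=(x_t,y_t)$, we have
\[
s_t\triangleq q_t(+)-q_t(-)=\tanh\Big(\frac{2J}{\sqrt T}\sum_{i<t}y_i\Big).
\]
Let $g_t=(-1,\,2Js_t-T\omega_t)$, where $\omega_t$ delivers at most one kick. In each round $t>T/10$, if no kick has yet occurred, $\omega_t$ equals $J$ or $-J$ with probability $1/(20T)$ each. In all other cases $\omega_t=0$. Then $g_t$ is unbiased given the past, and we may take $G_{\rm sg}^2=1+4J^2+TJ^2/10$. Hence
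\begin{equation}\label{eq:claimed}
R_\theta+R_q\longrightarrow D^2/2+0.05\,J^2\qquad(T\to\infty).
\end{equation}

\textbf{Step 2: the trajectory.}
First ignore the projection, so that $x_t=(t-1)/T$ and $y_{t+1}=y_t-2Js_t/T+\omega_t$. Until the kick, $y_t=s_t=0$. Suppose the kick occurs in round $\tau$, take it positive by symmetry, and put $r=1-\tau/T<0.9$. Since $s_t\le1$, for $1\le j\le T-\tau$ we have
\[
y_{\tau+j}\ge J\Big(1-\frac{2(j-1)}T\Big),\qquad
\sum_{i=1}^jy_{\tau+i}\ge Jj\Big(1-\frac jT\Big)\ge\frac{Jj}{10}.
\]
Thus $s_{\tau+j+1}\ge\tanh\big(J^2j/(5\sqrt T)\big)\ge0$, and this also holds for $j=0$. It follows that $|y_t|\le J$ and $1/10\le x_t\le1$ for $\tau<t\le T$. These points lie in $\Theta$, so the projection does not affect $\theta_1,\dots,\theta_T$. Summing the bound $1-\tanh z\le2e^{-2z}$ over $j$, we obtain, uniformly in $\tau$,
\begin{equation}\label{eq:traj}
|\bar s|=r-O(T^{-1/2}),\qquad|\bar y|\ge Jr(1-r).
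\end{equation}
If no kick occurs, \eqref{eq:traj} holds with $r=0$.

\textbf{Step 3: the gap.}
The direction $(1,-2J\bar s)$ points into the sector. With $\rho=\sqrt{1+4J^2\bar s^2}$, we therefore have
\[
\Gamma=-\bar x+2J|\bar y|+D\rho .
\]
Here $\bar x\le1/2$ and $2D\rho=D^2+\rho^2-(D-\rho)^2$. Also $|D-\rho|\le|D^2-\rho^2|/2\le3J^2/2$. By \eqref{eq:traj},
\[
\Gamma\ge\frac{D^2}2+2J^2\bar s^2+2J|\bar y|-\frac98J^4
\ge\frac{D^2}2+2J^2r-\frac98J^4-O(T^{-1/2}).
\]
The total probability of a kick is at most $1/10$, so $\Pr(\tau=t)\ge0.09/T$ for each $T/10<t\le T$. Hence $\E[2r]\ge0.09\cdot0.9^2-o(1)=0.0729-o(1)$. Since $\frac98J^2<0.0029$,
\[
\liminf_{T\to\infty}\E\Gamma\ge D^2/2+0.07\,J^2 .
\]
Comparison with \eqref{eq:claimed} proves the claim for all sufficiently large $T$ divisible by $10$.
\end{proof}

\end{document}
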